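# A TIGHT REDUCTION FROM CHANCE-CONSTRAINED TO NOMINAL COMBINATORIAL PROBLEMS FOR INDEPENDENT, RELATIVELY BOUNDED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the $(1-\varepsilon)$-quantile, $\varepsilon\le 1/2$, of a sum of independent non-negative costs over an arbitrary set of 0–1 vectors, using only a solver for the deterministic (nominal) problem. Suppose that the laws have finite support and that each cost is at most $\kappa$ times its mean, with $\kappa$ fixed. A nominal solver with constant ratio $\alpha$ then yields every ratio above $1/(1-e^{-1/\alpha})$, in polynomial time and with no relaxation of $\varepsilon$. No ratio below this value can be reached for all $\kappa$ with subexponentially many calls to the solver. For exact solvers the threshold is $e/(e-1)$. Under the Small-Set Expansion Hypothesis, the same threshold holds for all polynomial algorithms for the minimum $s$–$t$ cut problem. Without the boundedness assumption, the same ratios are reached if $\varepsilon$ is multiplied by a constant. The threshold is also characterized for solvers of robust problems with $k$ scenarios.

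**Keywords.** Chance constraints, robust optimization, approximation algorithms, oracle complexity.

**Mathematics Subject Classification.** 90C15, 90C27, 68W25.

## 1. Introduction

Budgeted robust optimization owes much of its success to a theorem of Bertsimas and Sim [4]: a robust 0–1 problem with uncertain costs reduces to $n+1$ nominal problems. Any exact or approximate algorithm for the deterministic problem can therefore be reused. A robust model, however, often stands in for a probabilistic requirement [5]. One would like a similar theorem for the chance-constrained problem itself.

Klopfenstein [11] pursued this idea. He related chance-constrained 0–1 programs to a family of robust problems, derived heuristics which solve a sequence of nominal problems, and asked how the resulting solutions compare with the true optimum. His family is indexed by all subsets of the variables, and the subset used in his proof is the support of an unknown optimum [11, Thm. 3.1]. The heuristics explore a small part of the family and have no guarantee. The present paper determines what polynomially many nominal or scenario-based robust problems can achieve when the coefficients are independent.

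Earlier approximation schemes restrict either the laws or the combinatorial structure. Nikolova [16] needs only a nominal solver, but relies on Gaussian laws or on mean–variance bounds. Li and Deshpande [12] and Li and Yuan [13] allow general laws. They require an algorithm for the exact-weight or multi-criteria version of the problem, and they lose an additive term in the probability. For knapsack problems, see [6, 8], where the probability is also relaxed. The effective bandwidth of Kleinberg, Rabani and Tardos [10] and the Bernstein approximation of Nemirovski and Shapiro [15] use the cumulant generating function at a single parameter. Such surrogates are safe, but they do not in general give near-optimal quantiles.

Our main results concern costs which are at most $\kappa$ times their mean, for an arbitrary fixed $\kappa$. For a solver of min–max problems with $k$ scenarios and ratio $\alpha$, we define a constant $\rho_k(\alpha)$. It satisfies
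$$\rho_1(\alpha)=\frac1{1-e^{-1/\alpha}},\qquad \rho_k(1)=1+\Theta(1/k).$$
For finitely supported laws, every ratio above $\rho_k(\alpha)$ is reached in polynomial time, at the exact risk level $\varepsilon\le1/2$, however small (Thm. 4.1). Every ratio below it requires exponentially many calls once $\kappa$ is large enough (Thm. 5.1). Under the Small-Set Expansion Hypothesis, the chance-constrained minimum $s$–$t$ cut problem has threshold $e/(e-1)$ in the same sense, even for algorithms which exploit its structure (Thm. 5.2).

Without the boundedness assumption, the upper bound survives with risk $C\varepsilon$ for a constant $C$. For laws with log-concave survival functions, such as the uniform laws tested in [11], the underlying linearization holds with every factor above $\alpha$ (Prop. 4.1).

The method is to control the normalized cumulant generating function at all relevant real parameters at once, including the negative ones. This function is linear in the solution and monotone in the parameter, so one linear constraint can bound it up to an additive gap. The best gap is $\rho_1(\alpha)-1$. For sums of small terms, the bound implies a comparison of tails with no error in the probability.

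Two ingredients have known origins. Aubrun and Nechita [2] derived stochastic dominance of long i.i.d. sums from ordered generating functions; see also Mu, Pomatto, Strack and Tamuz [14]. Lemma 3.2 is a finite version of that principle for non-identical terms. Enumerating a constant number of large items is a standard device [6, 13].

## 2. Problems and formulations

### 2.1. The chance-constrained problem

Let $I=\{1,\dots,n\}$ and let $X\subseteq\{0,1\}^n$ be non-empty. A 0–1 vector is identified with its support, and $v(D)$ denotes $\sum_{i\in D}v_i$. Throughout, the costs $a_1,\dots,a_n$ are independent and non-negative. For $0<\varepsilon\le1/2$, the chance-constrained problem (CCP) is
$$\mathrm{OPT}=\min_{x\in X}Q_\varepsilon(x),\qquad Q_\varepsilon(x)=\min\{t\ge0:\ P(ax>t)\le\varepsilon\}.$$
Several uncertain rows are considered in Section 6.

The costs are *$\kappa$-bounded* if $a_i\le\kappa E[a_i]<\infty$ almost surely for all $i$. Any law on an interval $[\underline a,\overline a]$ with $\overline a\le\kappa\underline a$ has this property. So does any symmetric law on a non-negative interval, with $\kappa=2$. In statements on running time, each law is given as a finite list of rational values and probabilities.

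### 2.2. Nominal and robust solvers

For $W\in\mathbb R_+^{k\times n}$, the robust problem RP$(W)$ is $\min_{x\in X}\|Wx\|_\infty$. The rows of $W$ are its scenarios, and $k=1$ gives the nominal problem. For $\alpha\ge1$, a *$(k,\alpha)$-solver* receives $W$ and returns a point of $X$ whose value is at most $\alpha$ times the optimum of RP$(W)$.

### 2.3. The threshold

Call $\gamma>0$ *admissible* for $(k,\alpha)$ if there exist an integer $L$ and a matrix $F\in\mathbb R_+^{k\times L}$, with all row sums at most $L$, such that
$$u\in\mathbb R_+^L,\ \ Fu\le\alpha\mathbf 1\quad\Longrightarrow\quad u_1+\dots+u_l\le\gamma+\frac{l-1}L\quad(1\le l\le L).\tag{2.1}$$
We set $\rho_k(\alpha)=1+\inf\{\gamma:\gamma\text{ is admissible}\}$.

Repeating every column of $F$ the same number of times shows that $L$ can be replaced by any of its multiples. After an arbitrarily small increase of $\gamma$, the matrix $F$ can be taken rational.

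**Proposition 2.1.** *We have $\rho_1(\alpha)=1/(1-e^{-1/\alpha})$. For all $k$, $\alpha\le\rho_k(\alpha)\le\alpha+1/k$ and $\rho_k(1)\ge1+1/(2k+2)$.*

*Proof.* For $k=1$, (2.1) holds if and only if $F_l\ge\alpha/(\gamma+(l-1)/L)$ for all $l$. Necessity follows from vectors $u$ with one non-zero entry. Sufficiency follows because these bounds decrease with $l$. Their average is an upper Riemann sum of $\int_0^1\alpha\,dy/(\gamma+y)$. Hence $\gamma$ is admissible exactly when $\alpha\ln(1+1/\gamma)<1$, which gives the formula.

The vector $u=(\alpha/L)\mathbf 1$ shows that $\rho_k(\alpha)\ge\alpha$. For the upper bound take $L=k$, with $F_{jl}=k/j$ if $l\le j$ and $F_{jl}=0$ otherwise. Then $Fu\le\alpha\mathbf 1$ gives $u_1+\dots+u_l\le\alpha l/k\le(\alpha-1+1/k)+(l-1)/k$.

Finally let $\alpha=1$, and assume that $k+1$ divides $L$. Split the indices into $k+1$ equal consecutive blocks. There is a vector $z$, constant on each block, with $Fz=0$ and $\|z\|_\infty=1/L$. Applying (2.1) to $\mathbf 1/L\pm z$ bounds all partial sums of $z$ by $\gamma$ in absolute value. One block has sum $\pm1/(k+1)$, so $2\gamma\ge1/(k+1)$. □

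## 3. On the link between RP and CCP

**Theorem 3.1.** *Fix $k$, $\alpha$ and $\rho>\rho_k(\alpha)$. Consider either of the following settings:*

*(A) the costs are $\kappa$-bounded, with $\kappa$ fixed, and $C=1$;*

*(B) the laws are arbitrary, and $C$ is a suitable constant depending only on $k,\alpha,\rho$.*

*For each $b>0$ there is a list $\mathcal W(b)\subset\mathbb R_+^{k\times n}$, of size polynomial in $n$, with the following property. For every $x^*\in\{0,1\}^n$ with $P(ax^*>b)\le1/2$, some $W\in\mathcal W(b)$ satisfies $Wx^*\le\mathbf 1$ and*
$$x\in\{0,1\}^n,\ \ Wx\le\alpha\mathbf 1\quad\Longrightarrow\quad P(ax>\rho b)\le C\,P(ax^*>b).$$
*For finitely supported laws, a list with this property can be computed in polynomial time.*

The list depends neither on $X$ nor on $\varepsilon$. The proof treats small and large values of the costs separately.

### 3.1. Sums of small terms

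Let $K_\lambda(Y)=\lambda^{-1}\ln E[e^{\lambda Y}]$ and $K_0(Y)=E[Y]$. This quantity is additive over independent variables. For bounded $Y$ it is continuous and non-decreasing in $\lambda$, and its limits are the essential infimum and supremum of $Y$.

A finite sum of independent variables with values in $[0,\eta]$ will be called *$\eta$-fine*. For such sums, Cramér's change of measure shows that both Chernoff bounds are accurate up to a small shift.

**Lemma 3.1.** *Let $0<\delta<B$ and $\eta\le\delta^2/(64B)$. Let $S$ be $\eta$-fine and let $y\le B-\delta$.*

*(i) If $P(S>y)\le1/2$, then $E[S]\le y+\delta/4$ and $\inf_{\lambda>0}E[e^{\lambda(S-y-\delta)}]\le P(S>y)$.*

*(ii) If $P(S\le y)\le1/2$, then $\inf_{\lambda<0}E[e^{\lambda(S-y+\delta)}]\le P(S\le y)$.*

*Proof.* Put $s=\delta/4$, so that $\eta B\le s^2/4$. Let $P_\lambda$ have density $e^{\lambda S}/E[e^{\lambda S}]$, and let $m(\lambda)$ be the mean of $S$ under $P_\lambda$. The terms remain independent under $P_\lambda$, hence $m'(\lambda)=\mathrm{Var}_\lambda(S)\le\eta\, m(\lambda)$. Whenever $m(\lambda)\le B$, we thus have
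$$m'(\lambda)\le s^2/4,\qquad P_\lambda(|S-m(\lambda)|<s)\ge3/4.\tag{3.1}$$

(i) Here $y\ge0$. If $m(0)>y+s$, Chebyshev's inequality gives
$$P(S\le y)\le\frac{\eta\, m(0)}{(m(0)-y)^2}\le\frac{\eta(y+s)}{s^2}\le\frac14,$$
a contradiction. So $m(0)\le y+s$.

If $S\le y+2s$ almost surely, the infimum is zero. Otherwise $m(\lambda)=y+2s$ for some $\lambda>0$. Since $m$ grows by at least $s$ on $[0,\lambda]$, (3.1) gives $\lambda s\ge4$. Changing measure on the event $y+s<S<y+3s$ yields
$$P(S>y)\ge\tfrac34E[e^{\lambda(S-y-3s)}]\ge E[e^{\lambda(S-y-4s)}].$$

(ii) We have $m(0)\ge y-s$, since otherwise (3.1) gives $P(S\le y)\ge3/4$. If $S\ge y-2s$ almost surely, the infimum is zero. Otherwise $m(\lambda)=y-2s$ for some $\lambda<0$. As $m$ passes from $y-2s$ to $y-s$ within $[\lambda,0]$, we get $|\lambda|s\ge4$. The event $y-3s<S<y-s$ yields
$$P(S\le y)\ge\tfrac34E[e^{\lambda(S-y+3s)}]\ge E[e^{\lambda(S-y+4s)}].\qquad\square$$

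**Lemma 3.2.** *Let $g\ge0$, $\delta>0$, $B\ge1+g+2\delta$ and $\eta\le\delta^2/(64B)$. Let $S$ and $S'$ be $\eta$-fine, with $P(S>1)\le1/2$. Suppose that $K_\lambda(S')\le K_\lambda(S)+g$ for all $\lambda\in\mathbb R$ such that $K_\lambda(S)\le1+\delta$. Then*
$$P(S'>y+g+\delta)\le P(S>y)\qquad\text{for all }y\le1.$$

*Proof.* Put $y'=y+g+\delta$. Suppose first that $P(S>y)\le1/2$. The infimum in Lemma 3.1(i) is below 1, so it can be restricted to those $\lambda>0$ with $K_\lambda(S)<y+\delta$. For these, Markov's inequality and the hypothesis give
$$P(S'>y')\le e^{\lambda(K_\lambda(S')-y')}\le E[e^{\lambda(S-y-\delta)}].$$
Taking the infimum proves the claim.

Suppose now that $P(S\le y)<1/2$. We must show that $P(S'\le y')\ge P(S\le y)$, and we may assume $P(S'\le y')\le1/2$. For every $\lambda<0$, Lemma 3.1(i) gives $K_\lambda(S)\le E[S]\le1+\delta$. Therefore
$$P(S\le y)\le e^{\lambda(K_\lambda(S)-y)}\le e^{\lambda(K_\lambda(S')-g-y)}=E[e^{\lambda(S'-y'+\delta)}].$$
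Lemma 3.1(ii), applied to $S'$ and $y'$, completes the proof. □

### 3.2. Large values

This subsection is needed only in setting (B). Let $0<\eta\le1$ and $0<\zeta\le\eta/2$, with $1/\zeta$ an integer. Let $\mathcal C$ be the set of *levels* $\eta,\eta+\zeta,\eta+2\zeta,\dots$, ending with the first one above $1+\zeta$. Write $p_i(c)=P(a_i>c)$.

Given $x^*$, let $\Phi(t)=P(ax^*>t)$. For each level $c$, select $1/\zeta$ items of $x^*$ with the largest values of $p_i(c)$, or all of $x^*$ if it has fewer items. Let $G$ be the set of selected items, and put
$$H=\sum_{i\in G}a_i,\qquad \nu_c=\sum_{i\in x^*\setminus G}p_i(c).$$

**Lemma 3.3.** *Assume $\Phi(1)\le1/2$. Let $D\subseteq I\setminus G$ and $M,g'\ge0$ be such that $\sum_{i\in D}p_i(c)\le M\nu_c$ for all $c\in\mathcal C$, and*
$$P\Big(H+\sum_{i\in D}\min\{a_i,\eta\}>t+g'\Big)\le\Phi(t)\qquad\text{for all }t\le1.$$
*Then $P\big(H+\sum_{i\in D}a_i>1+g'+4\zeta/\eta\big)\le e^{6M|\mathcal C|/\eta}\,\Phi(1)$.*

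*Proof.* We first show that
$$\nu_c\,\Phi(t-c+\zeta)\le(6/\eta)\,\Phi(t)\qquad(c\in\mathcal C,\ t\le1).\tag{3.2}$$
For $i\in x^*$, let $R_i=ax^*-a_i$ and $\mathcal E_i=\{a_i>c,\ R_i\le1\}$. An outcome lies in at most $1+1/\eta\le2/\eta$ of these events. Since $P(\mathcal E_i)\ge p_i(c)/2$, we get $\nu_c\le4/\eta$.

Let $\mathcal E=\{t-c+\zeta<ax^*\le t\}$. On $\mathcal E$, at most $1/\zeta$ items of $x^*$ have $a_i>\zeta$. By the choice of $G$, the values $p_i(c)$ of the remaining items add up to at least $\nu_c$. Hence, with sums over $i\in x^*$,
$$\nu_cP(\mathcal E)\le\sum_ip_i(c)P(\mathcal E,\,a_i\le\zeta)\le\sum_ip_i(c)P(t-c<R_i\le1)\le\sum_iP(\mathcal E_i,\,ax^*>t)\le\frac2\eta\Phi(t).$$
The third inequality uses the independence of $a_i$ and $R_i$. As $\Phi(t-c+\zeta)=P(\mathcal E)+\Phi(t)$, (3.2) follows.

A *pattern* is a set $J\subseteq D$ together with levels $(c_i)_{i\in J}$. Its size is $\sigma=\sum_{i\in J}(c_i-\zeta)$. We say that it *occurs* if $a_i>c_i$ for all $i\in J$ and, in case $\sigma\le1$, also
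$$H+\sum_{i\in D\setminus J}\min\{a_i,\eta\}>1-\sigma+g'.$$
By independence, and because $\Phi=1$ on negative arguments, a pattern occurs with probability at most $\Phi(1-\sigma)\prod_{i\in J}p_i(c_i)$.

Suppose that $H+\sum_{i\in D}a_i>1+g'+4\zeta/\eta$. Take $J=\{i\in D:a_i>\eta\}$, and let $c_i$ be the largest level strictly below $a_i$. This pattern occurs. That is clear if $\sigma>1$. If $\sigma\le1$, then $|J|\le2/\eta$ and no $c_i$ is the last level. So $a_i\le c_i+\zeta$ on $J$, and $\sum_{i\in J}a_i\le\sigma+4\zeta/\eta$, as required.

By $j$ applications of (3.2), the patterns with $|J|=j$ have total probability at most
$$\frac{M^j}{j!}\sum_{c_1,\dots,c_j}\nu_{c_1}\cdots\nu_{c_j}\,\Phi\Big(1-\sum_{r\le j}(c_r-\zeta)\Big)\le\frac{(6M|\mathcal C|/\eta)^j}{j!}\,\Phi(1).$$
Summing over $j\ge0$ proves the lemma. □

### 3.3. Proof of Theorem 3.1

Scale so that $b=1$. Take an admissible $\gamma<\rho-1$, with a rational $k\times L$ matrix $F$. Choose a rational $\delta\in(0,1]$ so small that
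$$\beta=1+4\delta,\qquad g=\beta\gamma+4\delta\qquad\text{satisfy}\qquad1+g+2\delta\le\rho.$$
Choose a positive rational $\eta\le\delta^2/(64\rho)$, and put $h=\delta/L$. Let $Y_i=\min\{a_i,\eta\}$ and $K(\lambda)=(K_\lambda(Y_i))_{i\in I}$.

*The list.* The curve $K$ is continuous, non-decreasing in every coordinate, and contained in $[0,1]^n$. Precede it by the segment from $0$ to $K(-\infty)$. The resulting curve has $\ell_1$-length at most $n$. Hence there is a chain $0=v^0\le v^1\le\dots\le v^R$, with $R=O(n/h)$, such that:

- consecutive vectors are within $\ell_1$-distance $h$;
- every $K(\lambda)$ is within $\ell_1$-distance $h$ of some $v^r$.

A matrix of the list is specified by indices $0=r_0\le r_1\le\dots\le r_L\le R$, a set $G\subseteq I$ of bounded size, and a penalty vector $z\ge0$. The choices for $G$ and $z$ are described at the end of the proof. With $d^l=v^{r_l}-v^{r_{l-1}}$, we set
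$$W_{ji}=0\quad(i\in G),\qquad W_{ji}=\frac1\beta\Big(\sum_{l=1}^LF_{jl}\,d^l_i+z_i\Big)\quad(i\notin G).$$

*The matrix associated with $x^*$.* Suppose that $G\subseteq x^*$ and $z(D^*)\le\delta$, where $D^*=x^*\setminus G$. For $l\ge1$, let $r_l$ be the largest $r$ such that $v^r(D^*)\le l(1+2\delta)/L$. By maximality and the spacing of the chain,
$$d^l(D^*)\le(1+2\delta)/L+h=(1+3\delta)/L.$$
The row sums of $F$ are at most $L$, so $Wx^*\le\mathbf 1$.

Let $Wx\le\alpha\mathbf 1$ and $D=x\setminus G$. Applying (2.1) to $u_l=d^l(D)/\beta$, we obtain
$$v^{r_l}(D)\le\beta\Big(\gamma+\frac{l-1}L\Big)\quad(1\le l\le L),\qquad\text{and also}\qquad z(D)\le\alpha\beta.\tag{3.3}$$

Put $S=\sum_{i\in D^*}Y_i$ and $S'=\sum_{i\in D}Y_i$. Consider $\lambda$ with $K_\lambda(S)\le1+\delta$, and take $v^r$ within distance $h$ of $K(\lambda)$. Then $v^r(D^*)\le1+2\delta$. Let $l\ge1$ be the smallest index with $v^r(D^*)\le l(1+2\delta)/L$. We have $r\le r_l$ and $(l-1)(1+2\delta)/L\le v^r(D^*)$. By (3.3),
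$$K_\lambda(S')\le v^{r_l}(D)+h\le\beta\gamma+2\delta+v^r(D^*)+h\le K_\lambda(S)+g.$$

Thus Lemma 3.2 applies with $B=\rho$. The variable $H=\sum_{i\in G}a_i$ is non-negative and independent of $(S,S')$. Conditioning on it gives
$$P(H+S'>t+g+\delta)\le P(H+S>t)\le P(ax^*>t)\qquad(t\le1).\tag{3.4}$$

*Setting (A).* Call $i$ large if $P(a_i>\eta)>0$, and let $G$ be the set of large items of $x^*$. A large item with essential supremum $\overline a_i$ satisfies $Y_i\ge\eta a_i/\overline a_i$, so $E[Y_i]\ge\eta/\kappa$. Lemma 3.1(i) gives $\sum_{i\in x^*}E[Y_i]\le2$. Therefore $|G|\le2\kappa/\eta$, and all sets of at most this size can be enumerated.

Let $z_i$ be a fixed integer above $\alpha\beta$ for large items, and $0$ for the others. Then $z(D^*)=0$, and by (3.3) the set $D$ contains no large item. Hence $ax\le H+S'$ almost surely, and (3.4) with $t=1$ gives the result.

*Setting (B).* Take $\zeta\le\delta\eta/4$ with $1/\zeta$ an integer, and take $\mathcal C$, $G$ and $\nu_c$ as in Section 3.2. Then $|G|\le|\mathcal C|/\zeta$. For each level, guess $\hat\nu_c\in[\nu_c,2\nu_c]$ among $0$ and the numbers $2^jp_i(c)$, where $i\in I$ and $0\le j\le\lceil\log_2n\rceil$. There are polynomially many guesses in all. Put
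$$M=\lceil2\alpha\beta|\mathcal C|/\delta\rceil,\qquad z_i=\frac\delta{|\mathcal C|}\sum_{c\in\mathcal C}\frac{p_i(c)}{\hat\nu_c},$$
where $0/0$ is read as $0$, and $p/0$ as $M$ when $p>0$. Then $z(D^*)\le\delta$, and (3.3) gives $\sum_{i\in D}p_i(c)\le M\nu_c$ for all $c$. By (3.4), Lemma 3.3 applies with $g'=g+\delta$. The result follows with $C=\lceil e^{6M|\mathcal C|/\eta}\rceil$.

*Computation.* Only the chain needs comment. Each $K_\lambda(Y_i)$ is 1-Lipschitz in $\lambda$, being the average of the tilted mean over the interval between $0$ and $\lambda$. It is within $\ln(1/p)/|\lambda|$ of its limit on the same side, where $p$ is the smallest positive probability in the input. A grid of polynomial size therefore approximates the whole curve within $h/(4n)$ in each coordinate.

Evaluate $K$ on this grid, with rationals in $[0,1]$, to the same accuracy. Take running maxima, which restores monotonicity and keeps the error bound. Finally add $v^0=0$ and subdivide the steps. □

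## 4. Obtaining good solutions to CCP

### 4.1. The algorithm

Given $\rho>\rho_k(\alpha)$, choose rationals $\rho'>\rho_k(\alpha)$ and $\theta>0$ with $(1+\theta)(\rho'+\theta)\le\rho$. Let $\mathcal W(b)$ and $C$ be given by Theorem 3.1 for $\rho'$. Let $a_{\min}$ be the smallest positive value in the supports; if there is none, the problem is trivial.

**Reduction algorithm**

- **Step 0:** Set $b=a_{\min}/(2\rho'+2\theta)$.
- **Step 1:** Call the solver on every $W\in\mathcal W(b)$.
- **Step 2:** Let $\hat a_i$ be $a_i$ rounded up to a multiple of $\theta b/n$. For each solution $x$ obtained, compute $P(\hat ax>(\rho'+\theta)b)$.
- **Step 3:** If one of these probabilities is at most $C\varepsilon$, return the corresponding $x$. Otherwise set $b\leftarrow(1+\theta)b$ and go to Step 1.

**Theorem 4.1.** *Fix $k$, $\alpha$ and $\rho>\rho_k(\alpha)$. For finitely supported laws and any rational $\varepsilon\in(0,1/2]$, the algorithm runs in polynomial time, counting each call to the $(k,\alpha)$-solver as one step. It returns $x\in X$ such that:*

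*(A) $Q_\varepsilon(x)\le\rho\,\mathrm{OPT}$, if the costs are $\kappa$-bounded with $\kappa$ fixed;*

*(B) $P(ax>\rho\,\mathrm{OPT})\le C\varepsilon$ in general, where $C$ depends only on $k,\alpha,\rho$.*

*Proof.* Step 2 is done exactly by dynamic programming, since only $O(n)$ values of the rounded sum lie below the threshold. We have $ax\le\hat ax\le ax+\theta b$. If $b\ge\mathrm{OPT}$, Theorem 3.1 applied to an optimum $x^*$ shows that some solution passes the test. The number of rounds is therefore polynomial.

The output satisfies $P(ax>(\rho'+\theta)b)\le C\varepsilon$. If it is found in the first round, this means $P(ax>0)\le C\varepsilon$. Otherwise the previous round failed, so $b<(1+\theta)\mathrm{OPT}$. □

For $k=1$, the entries of $F$ may be taken decreasing. Apart from $G$ and the penalties, each nominal cost vector is then a non-negative combination of $L$ points of the chain. Essentially, it mixes effective bandwidths taken at several parameters.

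### 4.2. Laws with increasing failure rate

A non-negative variable $Y$ has *increasing failure rate* (IFR) if $t\mapsto P(Y>t)$ is log-concave on $\mathbb R$. Constants, uniform laws and exponential laws are examples. Sums of independent IFR variables are IFR, and an IFR variable satisfies $\mathrm{Var}(Y)\le E[Y]^2$ [3]. Log-concavity also gives
$$P(Y>rt)\le P(Y>t)^r\qquad(r\ge1,\ t>0).\tag{4.1}$$
For these laws, the loss in the linearization can be made arbitrarily small.

**Proposition 4.1.** *Fix $\rho>\alpha\ge1$. Let the costs be IFR, $b>0$ and $\varepsilon\in(0,1/2]$. There is a list of polynomially many vectors $w\in\mathbb R^n_+$ with the following property. If $Q_\varepsilon(x^*)\le b$, then some $w$ in the list satisfies $wx^*\le1$, and every $x\in\{0,1\}^n$ with $wx\le\alpha$ has $Q_\varepsilon(x)\le\rho b$.*

*Proof.* Let $b=1$. Choose $\delta\in(0,1/2]$ with $\alpha(1+3\delta)(1+\delta)\le\rho$. Put $\ell=\ln(1/\varepsilon)$ and $\ell_0=(3/\delta)\ln(1/\delta)$.

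Suppose that $\ell\ge\ell_0$. The convex function $-\ln P(ax^*>t)$ vanishes for $t<0$ and is at least $\ell$ at $t=1$. Its epigraph therefore lies on one side of a line through $(1,\ell)$, of slope $\ell/\theta_0$ with $\theta_0\in[0,1]$. The value $\theta_0=0$ stands for a vertical line. Equivalently, $ax^*$ is stochastically smaller than $1-\theta_0+\theta_0Z/\ell$, where $Z$ is standard exponential.

Guess a multiple $\theta$ of $\delta$ in $[\theta_0+2\delta,\theta_0+3\delta]$, and put $\lambda=\ell/\theta$. Since $\theta_0/\theta\le1-\delta$ and $\theta\le3$,
$$K_\lambda(ax^*)\le1-\theta_0+(\theta/\ell)\ln(1/\delta)\le1+4\delta-\theta.$$
Set $w_i=\min\{K_\lambda(a_i)/(1+4\delta-\theta),\,2\alpha\}$, so that $wx^*\le1$. If $wx\le\alpha$, then $K_\lambda(ax)\le\alpha(1+4\delta)-\theta$. Markov's inequality gives $P(ax>\alpha(1+4\delta))\le e^{-\lambda\theta}=\varepsilon$.

Suppose now that $\ell<\ell_0$. Choose $\eta>0$ so that $\pi=3\alpha\eta/\delta^2$ satisfies $y+2\pi\le y^{1/(1+\delta)}$ for all $y\in[e^{-\ell_0},1/2]$. By (4.1), $E[ax^*]\le2$. Guess the set $G$ of items of $x^*$ with mean above $\eta$; it has at most $2/\eta$ elements. Let $H$ and $S$ be the total costs of $G$ and of $x^*\setminus G$. Guess the least multiple $\mu$ of $\delta$ strictly above $E[S]$.

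Set $w_i=0$ on $G$. Outside $G$, set $w_i=E[a_i]/\mu$ if $E[a_i]\le\eta$, and $w_i=2\alpha$ otherwise. Then $wx^*\le1$.

Let $wx\le\alpha$, and let $S'$ be the total cost of $x\setminus G$. Both $S$ and $S'$ have variance at most $3\alpha\eta$. So each of the events $S<\mu-2\delta$ and $S'>\alpha\mu+\delta$ has probability at most $\pi$. It follows that $P(H>1-\mu+2\delta)\le\varepsilon+\pi<1$, and in particular $\mu\le1+2\delta$. As $1+(\alpha-1)\mu+3\delta\le\alpha(1+3\delta)$, we get
$$P(ax>\alpha(1+3\delta))\le\varepsilon+2\pi\le\varepsilon^{1/(1+\delta)}.$$
Apply (4.1) with $r=1+\delta$. □

## 5. Intractability below the threshold

### 5.1. A family of cost distributions

Fix a rational $\gamma>0$ and an integer $L\ge2$. Put
$$g_l=\gamma+\frac{l-1}L,\quad d=\lceil(\gamma+1)L\rceil,\quad\theta_1=1,\quad\theta_{l+1}=d\theta_l+2L+2,\quad p_l=2^{-\theta_l}.$$
For an integer $N\ge2$, let $\varepsilon_N=2^{-2N}p_L^{dN}$, and consider any $\varepsilon\in[\varepsilon_N,1/2]$. There are two kinds of items.

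An *ordinary item of type* $l\in\{1,\dots,L\}$ has base cost $1/(L^2N)$. With probability $p_l$ it is *high*, and then costs $1/(LN)$ more.

The *special item* $0$ costs $\gamma+2$ with probability $\varepsilon'=(\varepsilon-\varepsilon_N)/(1-\varepsilon_N)$. Otherwise it costs $1-(l-1)/L$ with conditional probability $\pi_l$. Here $\pi_l=\frac12(p_L/p_l)^{dN}$ for $l<L$, and $\pi_L\ge1/2$ is the remaining mass.

All these costs are $\kappa$-bounded with $\kappa=(\gamma+2)L$. A set containing item $0$ is *balanced* if it has at most $N$ items of each type. It is *concentrated* if, for some $l$, it has at least $g_lLN$ items of types at most $l$.

**Lemma 5.1.** *Balanced sets have $Q_\varepsilon\le1+3/L$, and concentrated sets have $Q_\varepsilon\ge1+\gamma$. If $\varepsilon=\varepsilon_N$, concentrated sets even satisfy $P(ax\ge1+\gamma)>\varepsilon^{1-\sigma}$, where $\sigma=1/(d\theta_L+2)$.*

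*Proof.* Suppose first that $\varepsilon=\varepsilon_N$, so that $\varepsilon'=0$. Let $x$ be balanced, and condition on $a_0=1-(l-1)/L$. The special item, the base costs and the extra costs of types at most $l$ add up to at most $1+2/L$. To exceed $1+3/L$, more than $N$ items of higher types must be high. Hence
$$P(ax>1+3/L)\le\sum_{l<L}\pi_l\,2^{LN}p_{l+1}^N\le L\,2^{-(L+2)N}p_L^{dN}\le\varepsilon_N.$$

Let $x$ be concentrated at index $l$. Select $\lceil g_lLN\rceil\le dN$ of its items of types at most $l$. If they are all high and $a_0=1-(l-1)/L$, the cost is at least $1+\gamma$. This has probability at least
$$\pi_l\,p_l^{dN}\ge p_L^{dN}/2>2^N\varepsilon_N=\varepsilon_N^{1-\sigma}.$$

For general $\varepsilon$, condition on whether $a_0=\gamma+2$, and use $\varepsilon'+(1-\varepsilon')\varepsilon_N=\varepsilon$. □

### 5.2. The number of calls to a solver

The next proof hides a random solution among known ones, as is usual for oracle lower bounds (see *e.g.* [18]).

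**Theorem 5.1.** *Fix $k$, $\alpha$ and $1\le\rho<\rho_k(\alpha)$. There exist $\kappa$ and $\sigma>0$ with the following property. Consider a randomized algorithm which knows the laws and accesses $X$ only through a $(k,\alpha)$-solver. Suppose that it performs one of the following tasks with probability at least $1/2$, for every finitely supported $\kappa$-bounded instance and every such solver:*

*(i) for some fixed $\varepsilon\in(0,1/2]$, find $x\in X$ with $Q_\varepsilon(x)\le\rho\,\mathrm{OPT}$;*

*(ii) given $\varepsilon$, find $x\in X$ with $P(ax>\rho\,\mathrm{OPT})\le\varepsilon^{1-\sigma}$.*

*Then its worst-case number of calls is $2^{\Omega(n)}$, for infinitely many $n$.*

*Proof.* Choose rationals $\gamma,\gamma'$, an integer $L\ge2$ and a number $\tau>0$ such that
$$\rho(1+4/L)<1+\gamma<1+\gamma'<\rho_k(\alpha),\qquad(1-2\tau)g'_l>g_l\quad(1\le l\le L),\tag{5.1}$$
where $g'_l=\gamma'+(l-1)/L$. Put $q=\lceil(\gamma'+1)L\rceil$ and $M=\lceil2^{(L+1)/\tau}\rceil qN$, with $N$ large. The ground set consists of item $0$ and $M$ items of each type, so $n=\Theta(N)$. In case (ii) take $\varepsilon=\varepsilon_N$.

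Let $X_0$ be the family of concentrated sets. Let $x^*$ consist of item $0$ and, independently for each type, $N$ items drawn uniformly without replacement. Let $X$ consist of $X_0$ and all supersets of $x^*$. By Lemma 5.1, no member of $X_0$ is an acceptable output.

If a fixed set $U$ of ordinary items has at most $qN$ items of each type, a union bound over subsets of the $LN$ draws gives
$$P(|x^*\cap U|\ge\tau N)\le2^{LN}(qN/M)^{\tau N}\le2^{-N}.\tag{5.2}$$

Fix a query $W$, and let $\omega=\min_{x\in X_0}\|Wx\|_\infty$. We claim that
$$P(\alpha\|Wx^*\|_\infty<\omega)\le2^{-N}.\tag{5.3}$$
Suppose not. Then $W_{j0}<\omega$ for all $j$. Define $W'_{j0}=0$ and $W'_{ji}=\alpha W_{ji}/(\omega-W_{j0})$ for $i\ne0$. Every concentrated set has $\|W'x\|_\infty\ge\alpha$, whereas $W'x^*\le\mathbf 1$ with probability above $2^{-N}$.

By (5.2), we can successively choose $q$ possible values of $x^*$, each satisfying $W'x^*\le\mathbf 1$ and each sharing fewer than $\tau N$ ordinary items with the union of the previous ones. Let $U_l$ be the set of items of type $l$ in their union. Then $|U_l|\ge(1-\tau)qN$, and the matrix
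$$F_{jl}=\frac Lq\sum_{i\in U_l}W'_{ji}$$
has row sums at most $L$.

Since $\gamma'$ is not admissible, there are $u\ge0$ and $l$ with $Fu\le\alpha\mathbf 1$ and $u_1+\dots+u_l>g'_l$. Decrease $u$ so that this sum equals $g'_l$ and the later entries vanish. For $r\le l$ and $i\in U_r$, set $y_i=(1-\tau)Lu_r/q\le1$. Then
$$W'y\le(1-\tau)\alpha\mathbf 1,\qquad\sum_iy_i\ge(1-\tau)^2g'_lLN.$$

Maximize $\sum_iy_i$ over $[0,1]^{U_1\cup\dots\cup U_l}$ subject to $W'y\le(1-\tau)\alpha\mathbf 1$. An optimal vertex has at most $k$ fractional entries. Rounding it down gives at least $(1-2\tau)g'_lLN-k$ items, which is at least $g_lLN$ for large $N$. Together with item $0$, they form a concentrated set with $\|W'x\|_\infty<\alpha$. This contradiction proves (5.3).

Let the solver return a fixed minimizer over $X_0$ whenever this is a valid answer. Suppose that the algorithm makes at most $T$ calls, and fix its random bits. Run it with these minimizers as answers, stopping if it exceeds $T$ calls. The queries and the output of this run do not depend on $x^*$. By (5.3), the true run differs from it with probability at most $T2^{-N}$.

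An output outside $X_0$ is feasible only if it contains $x^*$. Such an output contains item $0$ and is not concentrated, so it has fewer than $qN$ ordinary items. By (5.2), it is feasible with probability at most $2^{-N}$. Averaging over the random bits gives $1/2\le(T+1)2^{-N}$. □

Part (ii) shows that the threshold is not caused by insisting on the exact risk, and that the ratio in Theorem 4.1(B) is also optimal. The family $X$ above is closed under taking supersets. For exact nominal solvers, allowing negative costs in the queries would therefore not help.

### 5.3. The minimum cut problem

Now let $X$ be the family of $s$–$t$ cuts of an undirected multigraph. The nominal problem is polynomial.

Consider a weighted graph on a vertex set $V$, normalized so that the weighted degrees $\mu(v)$ add up to 1. Let $\partial(S)$ be the weight of the edges leaving $S$. The Small-Set Expansion Hypothesis (SSEH) asserts that for every $\eta>0$ there is $\delta>0$ for which it is NP-hard to distinguish the following cases: some set with $\mu(S)=\delta$ has $\partial(S)\le\eta\delta$, or all such sets have $\partial(S)\ge(1-\eta)\delta$.

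Under SSEH, Raghavendra, Steurer and Tulsiani [17, Thm. 3.5] proved that the following cases are NP-hard to distinguish, for every integer $q$ and all $\xi,\xi'>0$:

- **Yes:** $V$ has a partition into $q$ sets $S$ with $\mu(S)=1/q$ and $\partial(S)\le(\xi+o(\xi))/q$.
- **No:** every $S$ has $\partial(S)\ge P(Z\ge z,\,Z'<z)-\xi'$. Here $Z,Z'$ are standard Gaussians with correlation $1-\xi/2$, and $P(Z\ge z)=\mu(S)$.

For fixed $\tau>0$ and $\mu(S)\in[\tau,1-\tau]$, the Gaussian probability is $\Omega(\sqrt\xi)$ as $\xi\to0$. Hence, for any constants $q,\tau,B$, we can choose a small rational $\xi=\xi'$ such that:

- in the Yes case, the edges between different parts have total weight at most $2\xi$;
- in the No case, $\partial(S)>B\xi$ whenever $\mu(S)\in[\tau,1-\tau]$.

**Theorem 5.2.** *Assume SSEH. For each $1\le\rho<e/(e-1)$ there is $\kappa$ such that, for every fixed rational $\varepsilon\in(0,1/2]$, CCP for $s$–$t$ cuts with finitely supported $\kappa$-bounded costs is NP-hard to approximate within $\rho$.*

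*Proof.* Choose the parameters as in (5.1), with $k=\alpha=1$. Since $\gamma'<1/(e-1)$,
$$\sum_{l=1}^L\frac1{Lg'_l}\ge\ln(1+1/\gamma')>1.$$
For a large enough $q$, there are thus non-negative integers $q_l\le q/(Lg'_l)$ with sum $q$. Apply the result above with $B=4L^2$. Let $N$ be a sufficiently large constant multiple of $|V|$.

We build a layered graph, of the kind used for labeling problems in [9]. Its nodes are $s$, $t$ and the pairs $(v,l)$ with $v\in V$ and $1\le l<L$. Write $(v,0)=s$ and $(v,L)=t$. The edges are as follows:

- one edge $st$, which is the special item;
- $\lfloor\mu(v)g'_lLN\rfloor$ parallel edges of type $l$ between $(v,l-1)$ and $(v,l)$, for all $v$ and $1\le l\le L$;
- an edge of deterministic cost $w/(2L^2\xi)$ between $(u,l)$ and $(v,l)$, for each original edge $uv$ of weight $w$ and each $1\le l<L$.

The instance has polynomial size, since all probabilities have $O(N)$ bits.

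In the Yes case, give label $l$ to the vertices of $q_l$ of the parts. Put $(v,r)$ on the side of $s$ when $r$ is smaller than the label of $v$. This cut has at most $(q_l/q)g'_lLN\le N$ edges of type $l$, and its deterministic edges cost at most $1/L$. Lemma 5.1 gives $\mathrm{OPT}\le1+4/L$.

In the No case, suppose that some cut has $Q_\varepsilon<1+\gamma$. Its deterministic edges then cost less than 2. Let $V_l$ be the set of $v$ such that $(v,l)$ is on the side of $s$. We have $\partial(V_l)\le4L^2\xi$, so $\mu(V_l)\notin[\tau,1-\tau]$ for every $l$.

As $V_0=V$ and $V_L=\emptyset$, some $l$ satisfies $\mu(V_{l-1})>1-\tau$ and $\mu(V_l)<\tau$. The cut then contains at least $(1-2\tau)g'_lLN-|V|\ge g_lLN$ edges of type $l$. Its random edges form a concentrated set, which contradicts Lemma 5.1. Hence $\mathrm{OPT}\ge1+\gamma>\rho(1+4/L)$. □

A similar construction shows that Theorem 4.1 needs either an assumption on the laws or a relaxation of the risk.

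**Proposition 5.1.** *Assume SSEH. With $\varepsilon$ part of the input and no boundedness assumption, CCP for $s$–$t$ cuts is NP-hard to approximate within any constant, even if each cost takes at most two values.*

*Proof.* Take $q\ge2$, $\tau=1/(2q)$, $B=q$ and $N=2q|V|$. Give each original edge of weight $w$ the cost $w/(2\xi)$. Join $s$ to each $v$ by an edge of cost $q\mu(v)$. Join $v$ to $t$ by $\lfloor\mu(v)N\rfloor$ edges, each costing $q$ with probability $1/(2N)$ and $0$ otherwise. Set
$$\varepsilon=1-\big(1-1/(2N)\big)^{N-N/q}\le1/2.$$

In the Yes case, put one part on the side of $t$. The deterministic cost is at most 2, and at most $N-N/q$ random edges are cut. So $\mathrm{OPT}\le2$.

In the No case, suppose that a cut with source side $\{s\}\cup S$ has $Q_\varepsilon<q/2$. Its deterministic cost forces $\mu(S)>1/2$ and $\partial(S)<q\xi$, hence $\mu(S)>1-\tau$. The cut then has more than $(1-\tau)N-|V|=N-N/q$ random edges, so $Q_\varepsilon\ge q$, a contradiction. The gap $q/4$ is arbitrarily large. □

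## 6. Applications

### 6.1. Problems with uncertain costs

**Corollary 6.1.** *Let the costs be finitely supported and $\kappa$-bounded, with $\kappa$ fixed, and let $\varepsilon\in(0,1/2]$ be part of the input. CCP has polynomial algorithms with the following ratios:*

- *any constant above $e/(e-1)$ for $s$–$t$ cuts, perfect matchings and common bases of two matroids;*
- *$1.95$ for Steiner trees and $2.55$ for vertex covers;*
- *any constant above $1$ for shortest paths and spanning trees.*

*Proof.* Combine Theorem 4.1(A) with Proposition 2.1. The first group has exact nominal algorithms. The second uses $\alpha=1.39$ [7] and $\alpha=2$. For the third, RP has an approximation scheme for every fixed $k$ [1], and $\rho_k(\alpha)\le\alpha+1/k$. □

### 6.2. Joint chance constraints

The model of [11], with an additional deterministic set $X$, reads
$$\max\{cx:\ x\in X,\ P(Ax\le b)\ge1-\varepsilon\}.\tag{6.1}$$

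**Corollary 6.2.** *Fix $m$, $k$, $\kappa$ and $\rho>\rho_k(1)$. Let $A$ have $m$ rows and independent, non-negative, finitely supported, $\kappa$-bounded entries. Let $b>0$ and $\varepsilon\le1/2$, and suppose that (6.1) is feasible. By solving polynomially many problems $\max\{cx:x\in X,\ Wx\le\mathbf 1\}$ with $km$ rows, one finds $x\in X$ whose value is at least the optimum of (6.1) and which satisfies $P(Ax\le\rho b)\ge1-\varepsilon$.*

*Proof.* Take $\rho'$ and $\theta$ as in Section 4.1. Apply Theorem 3.1(A) to each row, with $\alpha=1$ and ratio $\rho'$. Stack one matrix per row in all possible ways.

An optimum $x^*$ of (6.1) violates each row with probability at most $1/2$. For the stack associated with $x^*$, any optimal solution $x$ therefore has $cx\ge cx^*$ and
$$\prod_jP(A_jx\le\rho'b_j)\ge\prod_jP(A_jx^*\le b_j)\ge1-\varepsilon.$$
Round each row as in Step 2. Return the most profitable candidate with $\prod_jP(\hat A_jx\le(\rho'+\theta)b_j)\ge1-\varepsilon$. □

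For $k=1$, the deterministic problems have as many rows as the original one, as in the alternative fast algorithm of [11]. No allocation of the risk among the rows is needed.

## 7. Conclusion

For independent, non-negative, finitely supported costs bounded by a fixed multiple of their means, and for $\varepsilon\le1/2$, a nominal solver is enough to approximate the chance-constrained problem at its exact risk level. The threshold over all such multiples is $e/(e-1)$ for exact solvers and $1/(1-e^{-1/\alpha})$ for $\alpha$-approximate ones. Exact robust solvers with $k$ scenarios lower it to $1+\Theta(1/k)$. Under SSEH, no polynomial algorithm does better than $e/(e-1)$ for minimum $s$–$t$ cuts, unless P = NP.

Several questions remain. The lower bounds let $\kappa$ grow as the ratio approaches the threshold, so the best ratio for a given $\kappa$, or for symmetric laws, is not determined. We have no closed form for $\rho_k(\alpha)$ when $k\ge2$. Finally, the exponents and the constant $C$ are large, and a practical method would need a much smaller search over the parameters.
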